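\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\KC}{\mathcal{K}^d_{kc}}
\newcommand{\eps}{\varepsilon}

\title{Repeated Extended Set Differences:\\ The Accumulation of Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The extended set difference of Beresteanu and Moosavi Ramezanzadeh subtracts a compact convex set $B\subset\Rd$ from another one, $A$, by minimizing the Hausdorff distance between $A$ and $B\oplus X$. We compare subtracting $n$ sets one at a time with subtracting their sum at once. The error of the first procedure is at most $2^n-1$ times the error of the second. For $d>n$ we show that this factor is sharp even on polytopes for which every minimizer along the way is unique, so no rule for selecting a minimizer can improve it. For the quadratic selection rule proposed with the difference, the factor is sharp already in the plane. In contrast, selecting the largest minimizer loses a factor of at most $400^d(1+n/d)^{d/2}$ for $d\ge2$. Hence the worst-case loss can be made subexponential in $n$ exactly when $d=o(n)$. In the plane its best possible order is $n$. Finally, suppose that each step returns the largest set whose error is within a factor $\lambda$ of the minimum. The worst loss over all dimensions then has exact order $(\sqrt{2\lambda}-\sqrt{\lambda-1})^{2n}$ for $1<\lambda<2$. It is $O(n^{3/2})$ for $\lambda=2$, and $O(n)$ for each fixed $\lambda>2$.
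\end{abstract}

\section{Introduction}

For compact convex sets $A$ and $B$, the equation $A=B\oplus X$ rarely has a solution. The differences of \citet{hukuhara} and \citet{stefanini} are therefore defined only for special pairs. \citet{BM} remove this restriction. Their extended set difference $A\ominus_e B$ consists of the compact convex sets $X$ that minimize $d_H(A,B\oplus X)$. They prove that a minimizer always exists, verify several rules of arithmetic such as $(A\oplus C)\ominus_e(B\oplus C)=A\ominus_e B$, and select one minimizer by means of a strictly convex penalty.

One rule of arithmetic is absent from their list, namely $(a-b)-c=a-(b+c)$. The Hukuhara difference obeys it whenever either side is defined. The extended difference does not. For example, the only element of $\{0\}\ominus_e B$ is $\{-c\}$, where $c$ is the center of the smallest ball containing $B$. Let $B_1$ be the triangle with vertices $(\pm1,0)$ and $(0,1)$, and let $B_2=\{0\}\times[-1,1]$. Subtracting $B_1$ and then $B_2$ from $\{0\}$ gives $\{0\}$, with total error $2$. Subtracting $B_1\oplus B_2$ gives $\{(0,-\frac13)\}$, with error $\frac53$. We call the ratio of the two errors, here $\frac65$, the \emph{loss}.

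This paper asks how far the loss over $n$ subtractions can be reduced by refining or relaxing the extended difference. The triangle inequality bounds the loss by $2^n-1$. Our first result is that no refinement improves this bound in dimension $d>n$, because it is approached by polytopes for which all $n$ minimizers are unique. In low dimension the refinement matters a great deal. In the plane, the penalty $\int h_X^2$ of \citet{BM} still has worst-case loss $2^n-1$. The largest minimizer has loss $O(n)$ there, and no rule achieves a smaller order. More generally, the largest minimizer has polynomial loss in each fixed dimension. To obtain a polynomial loss in all dimensions at once, one has to give up exact minimization. For the largest set whose error is within a factor $\lambda$ of the minimum, we find the exact exponential rate of the loss and show that exponential growth ends at $\lambda=2$.

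We know of no earlier bounds on this loss, but several ingredients have precedents. \citet{BHKP} study a single approximate subtraction of a disc from a polygon. They obtain the largest solution by a dilation followed by an erosion, as we do. Sets built from near-best approximants appear in Lipschitz retractions onto spaces of convex sets (\citealp{PY}; see \citealp{kovalev} for the sharp constants), and the device of mixing two approximants in Section \ref{sec:relaxupper} is familiar from that subject. Repeated subtraction can be viewed as the greedy algorithm for chasing nested convex sets, since the sets having $B_1\oplus\dots\oplus B_k$ as a summand form a convex family that shrinks with $k$. \citet{ABCGL} show that in Euclidean space the greedy path can be exponentially long in the dimension. There, however, the endpoint of the path is never more than twice the optimal distance from its start. Our norm is a supremum norm, and it is the endpoint that drifts. Lastly, Lemma \ref{lem:pursuit} uses the Pythagorean estimate that underlies Besicovitch's analysis of the lion and man game \citep{littlewood}.

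\subsection{Notations}
The family of nonempty compact convex subsets of $\Rd$ is $\KC$. We write $\|\cdot\|$ for the Euclidean norm, $\BB$ for its unit ball, $\oplus$ for Minkowski summation and $d_H$ for the Hausdorff distance. The support function of $K$ is $h_K(u)=\max_{x\in K}x\cdot u$, and $\|\cdot\|_\infty$ is the supremum norm on the unit sphere. The following facts are used without comment \citep{schneider}: support functions are exactly the finite sublinear functions, $h_{K\oplus L}=h_K+h_L$, $K\subset L$ if and only if $h_K\le h_L$, and $d_H(K,L)=\|h_K-h_L\|_\infty$. In particular, adding a common summand does not change $d_H$. We put
\[
\delta(A,B)=\min_{X\in\KC}d_H(A,B\oplus X).
\]
The minimum is attained \citep[Theorem 1]{BM}, and $A\ominus_e B$ is the collection of minimizers. Differences of support functions form a vector space that is closed under maxima and minima, because
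\begin{equation}\label{eq:lattice}
\max\{p-q,\,p'-q'\}=\max\{p+q',\,p'+q\}-(q+q').
\end{equation}
The same holds for differences of support functions of polytopes. Polytopes need not be full-dimensional.

\subsection{The structure of the paper}
Section \ref{sec:chains} defines the loss and proves that the bound $2^n-1$ is sharp with unique minimizers when $d>n$. Section \ref{sec:plane} contains the two planar lower bounds. Section \ref{sec:largest} bounds the loss of the largest minimizer in terms of the dimension. Section \ref{sec:relax} treats the relaxed difference, and Section \ref{sec:conclusions} lists what remains open.

\section{Repeated Set Difference}\label{sec:chains}

\subsection{Basic Properties}

\begin{definition}[Chains and Loss]
Let $A,B_1,\dots,B_n\in\KC$, and put $S=B_1\oplus\dots\oplus B_n$ and $\Delta=\delta(A,S)$. A \emph{chain} is a sequence with $X_0=A$ and $X_k\in X_{k-1}\ominus_e B_k$ for $1\le k\le n$. When $\Delta>0$, its \emph{loss} is
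\[
\rho=\frac{d_H(A,S\oplus X_n)}{\Delta}.
\]
\end{definition}

\begin{definition}[Relaxed Difference]
For $\lambda\ge1$ let
\[
A\ominus_\lambda B=\{x\in\Rd:\ x+B\subset A\oplus\lambda\,\delta(A,B)\,\BB\}.
\]
The \emph{$\lambda$-chain} is given by $X_0=A$ and $X_k=X_{k-1}\ominus_\lambda B_k$. Its loss is defined by the same formula.
\end{definition}

The set $A\ominus_\lambda B$ is compact and convex, and it contains every $X$ with $d_H(A,B\oplus X)\le\lambda\delta(A,B)$. Since it contains a minimizer, it satisfies this inequality itself. In particular, $A\ominus_1B$ is the largest element of $A\ominus_eB$, and the $1$-chain is a chain.

For a $\lambda$-chain, or for an arbitrary chain with the convention $\lambda=1$, we fix $L_n\in A\ominus_eS$ and write
\begin{equation}\label{eq:notation}
L_{k-1}=B_k\oplus L_k,\qquad \delta_k=\delta(X_{k-1},B_k),\qquad t_k=\Delta+\lambda(\delta_1+\dots+\delta_k).
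\end{equation}

\begin{lemma}\label{lem:basic}
We have $d_H(X_k,L_k)\le t_k$, $\ \delta_k\le t_{k-1}$, $\ t_k\le(1+\lambda)t_{k-1}$, and $d_H(A,S\oplus X_n)\le t_n-\Delta$.
\end{lemma}

\begin{proof}
First, $d_H(X_0,L_0)=\Delta=t_0$. If $d_H(X_{k-1},L_{k-1})\le t_{k-1}$, then the candidate $L_k$ shows that $\delta_k\le t_{k-1}$, and
\[
d_H(X_k,L_k)=d_H(B_k\oplus X_k,L_{k-1})\le\lambda\delta_k+t_{k-1}=t_k.
\]
The last claim follows by adding the errors of the $n$ steps.
\end{proof}

Thus no error arises when $\Delta=0$, and all upper bounds on $\rho$ below assume $\Delta>0$. In our examples $\Delta>0$ holds because $\Delta\ge\delta_1>0$. To bound $\rho$ from below, we construct comparison sets $Z_0,\dots,Z_n$ with $Z_{k-1}=B_k\oplus Z_k$. Then $\Delta\le d_H(X_0,Z_0)$, and the triangle inequality gives
\begin{equation}\label{eq:lower}
\rho\ \ge\ \frac{d_H(X_n,Z_n)}{d_H(X_0,Z_0)}-1.
\end{equation}

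\subsection{Sharpness}

\begin{theorem}[Exponential Loss]\label{thm:main}
Every chain has $\rho\le2^n-1$. If $d\ge n+1$ and $\eps>0$, there are polytopes $A,B_1,\dots,B_n\subset\Rd$ that admit exactly one chain, and this chain has $\rho>2^n-1-\eps$.
\end{theorem}

The example is built backwards. Each step uses one new dimension to bring the chain twice as close to the comparison sets. We identify $\R^j$ with the span of the first $j$ coordinate vectors.

\begin{lemma}[Lifting]\label{lem:lift}
Let $1\le j<d$ and $0<\eta\le\frac12$. Let $K\ne Z$ be polytopes in $\R^j$, and put $\delta=\frac12d_H(K,Z)$. There are polytopes $A,B\subset\R^{j+1}$ such that, in $\Rd$,
\[
A\ominus_eB=\{K\},\qquad\delta(A,B)=\delta,\qquad d_H(A,B\oplus Z)\le(1+4\eta)\delta.
\]
\end{lemma}

\begin{proof}
Let $e$ be the $(j+1)$st coordinate vector, and let $u'$ denote the projection of $u\in\R^{j+1}$ onto $\R^j$. The function $g=\frac12(h_Z-h_K)$ satisfies $|g(u)|\le\delta\|u'\|$. We modify $g$ near $\pm e$, where $h_K$ and $h_Z$ almost agree.

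\textbf{Step 1. Construction.} Choose finite sets $W_-,W_+$ of unit vectors in $\R^j$ such that
\[
K=\{x\in\R^j:\ x\cdot w\le h_K(w)\text{ for all }w\in W_-\},
\]
and such that each vertex of $K$ is the only maximizer of $x\cdot w$ over $K$ for some $w\in W_+$. Define two disjoint sets of unit vectors,
\[
V_-=\{e,-e\}\cup\Bigl\{\frac{e+\eta w}{\sqrt{1+\eta^2}}:w\in W_-\Bigr\},\qquad
V_+=\Bigl\{\frac{-e+\eta w}{\sqrt{1+\eta^2}}:w\in W_+\Bigr\}.
\]
Each $v\in V_-\cup V_+$ has $\|v'\|\le\eta$, so $|g(v)|\le\delta/2$. Let
\[
\sigma_v(u)=\max\bigl\{0,\ u\cdot v-M\|u-(u\cdot v)v\|_1\bigr\},\qquad U_v=\{u\in\mathbb S^j:\sigma_v(u)>0\},
\]
where $\|\cdot\|_1$ is the $\ell_1$ norm. Take $M$ so large that the sets $U_v$ are disjoint, that $\|u'\|\le2\eta$ on each of them, and that $M\delta/2$ is a Lipschitz constant for $g$. Put
\[
\phi=g+\sum_{v\in V_+}\bigl(\delta-g(v)\bigr)\sigma_v-\sum_{v\in V_-}\bigl(\delta+g(v)\bigr)\sigma_v .
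\]
Then $\phi=\delta$ on $V_+$ and $\phi=-\delta$ on $V_-$. By \eqref{eq:lattice}, there are polytopes $A,B\subset\R^{j+1}$ with $h_A-h_B=h_K+\phi$.

\textbf{Step 2. The two errors.} Let $v\in V_+$ and $u\in U_v$. Write $u=av+w$ with $w\perp v$ and $0<a\le1$. Then
\[
-\delta\le g(u)\le\phi(u)\le ag(v)+\tfrac{M\delta}{2}\|w\|+\bigl(\delta-g(v)\bigr)\bigl(a-M\|w\|\bigr)\le a\delta\le\delta .
\]
The case $v\in V_-$ is symmetric, and $\phi=g$ outside the sets $U_v$. Hence $d_H(A,B\oplus K)=\|\phi\|_\infty=\delta$.

Next, $h_A-h_B-h_Z=\phi-2g$. This function equals $-g$ outside the sets $U_v$, and on them its absolute value is at most $\delta+4\eta\delta$. So $d_H(A,B\oplus Z)\le(1+4\eta)\delta$.

\textbf{Step 3. Uniqueness.} It remains to show that any $X\in\KC$ with $d_H(A,B\oplus X)\le\delta$ equals $K$. Let $x\in X$, and let $y$ be its component orthogonal to $\R^{j+1}$. For $s>0$,
\[
x\cdot(\pm e+sy)\le(h_A-h_B)(\pm e)+\delta\sqrt{1+s^2\|y\|^2}=\delta\bigl(\sqrt{1+s^2\|y\|^2}-1\bigr).
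\]
Averaging over the sign gives $s\|y\|^2=O(s^2)$, so $y=0$. Thus $X\subset\R^{j+1}$. On $V_-$ we have $h_X\le h_K+\phi+\delta=h_K$. The directions $\pm e$ give $X\subset\R^j$, and the other directions in $V_-$ then give $X\subset K$. On $V_+$ we have $h_X\ge h_K+\phi-\delta=h_K$, so $X$ contains every vertex of $K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Lemma \ref{lem:basic} gives $t_n\le2^n\Delta$, and the upper bound follows.

For the example, start from $X_n=\{0\}$ and $Z_n=\{1\}$ in $\R^1$. For $k=n,\dots,1$, apply Lemma \ref{lem:lift} to $X_k,Z_k\subset\R^{n-k+1}$. Call the resulting polytopes $X_{k-1}$ and $B_k$, and put $Z_{k-1}=B_k\oplus Z_k$. Then $X_{k-1}\ominus_eB_k=\{X_k\}$ and
\[
0<\delta_k\le d_H(X_{k-1},Z_{k-1})\le\tfrac{1+4\eta}{2}\,d_H(X_k,Z_k).
\]
With $A=X_0$, inequality \eqref{eq:lower} gives $\rho\ge2^n(1+4\eta)^{-n}-1$. Now take $\eta$ small.
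\end{proof}

\section{Uniqueness Refinement in the Plane}\label{sec:plane}

The refinement of \citet[Section 4]{BM} adds $\gamma R(X)$ to the objective and lets $\gamma\to0$. It selects the element of $A\ominus_eB$ on which $R$ is least, and the suggested penalty is
\begin{equation}\label{eq:penalty}
R(X)=\int_{\mathbb S^{d-1}}h_X(u)^2\,du.
\end{equation}
Suppose that $A\ominus_eB$ has a smallest element $K$ under inclusion, and that $0\in K$. Every other minimizer $X$ then has $h_X\ge h_K\ge0$, so \eqref{eq:penalty} selects $K$.

\begin{theorem}[Planar Lower Bounds]\label{thm:plane}
Let $d=2$, $n\ge1$ and $\eps>0$.
\begin{enumerate}
\item There are polygons $A,B_1,\dots,B_n$ for which the chain selected by \eqref{eq:penalty} has $\rho>2^n-1-\eps$.
\item There are polygons $A,B_1,\dots,B_n$ that admit exactly one chain, and this chain has $\rho>n-\eps$.
\end{enumerate}
\end{theorem}

Fix $\theta\in(0,\pi/2)$. A \emph{mesh} is a finite set $N\subset\mathbb S^1$ that cuts the circle into arcs of length at most $\theta$. A function on $\R^2$ is \emph{$N$-linear} if it is linear on the closed cone over each arc. Such a function $\phi$ may be prescribed freely on $N$, and $\|\phi\|_\infty\le\max_N|\phi|/\cos\theta$. An \emph{$N$-polygon} is a set whose support function is $N$-linear. The $N$-polygon
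\[
P_N=\{x:\ x\cdot v\le1\text{ for all }v\in N\}
\]
has an edge with normal $v$ for every $v\in N$. Consequently, if $\phi$ is $N$-linear and $M$ is large, then $\phi+Mh_{P_N}$ is the support function of an $N$-polygon containing $0$.

\begin{lemma}\label{lem:planar}
Let $N\subset N'$ be meshes, $K$ an $N$-polygon, and $\delta>0$. Let $\phi$ be $N'$-linear with $|\phi|\le\delta$ on $N'$, and assume the following.
\begin{enumerate}
\item[(i)] At any two neighbors in $N'$, either the values of $\phi$ have opposite signs, or one of them has absolute value at most $\delta\cos\theta$.
\item[(ii)] Each closed arc of $N$ contains three points at which $\phi$ takes the values $-\delta,\delta,-\delta$, in this order.
\end{enumerate}
Then there are $N'$-polygons $A\ni0$ and $B$ with $h_A-h_B=h_K+\phi$. They satisfy $\delta(A,B)=\delta$, and $K$ is the smallest element of $A\ominus_eB$. If $\phi=-\delta$ on $N$, then $K$ is its only element.
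\end{lemma}

\begin{proof}
The polygons exist, with $B=MP_{N'}$ for large $M$. By (i), the ends $a,b$ of an arc of $N'$ can be labeled so that $\phi(b)\le\delta\cos\theta\le\delta\,a\cdot b$. Then $\phi(u)\le\delta\,a\cdot u$ holds at both ends, and hence on the arc. The same argument applies to $-\phi$. So $d_H(A,B\oplus K)=\|\phi\|_\infty=\delta$.

Suppose $d_H(A,B\oplus X)\le\delta$. Fix an arc of $N$. Let $v_1,v_2,v_3$ be the points in (ii), and let $p$ be the vertex of $K$ with $h_K(u)=p\cdot u$ on the arc. If $x\in X$ maximizes $x\cdot v_2$, then
\[
(x-p)\cdot v_1\le0,\qquad(x-p)\cdot v_2\ge0,\qquad(x-p)\cdot v_3\le0.
\]
Since $v_2$ is a positive combination of the independent vectors $v_1$ and $v_3$, this forces $x=p$. Every vertex of $K$ arises from some arc, so $K\subset X$. The error of $X$ in the direction $v_1$ is then at least $\delta$, which proves $\delta(A,B)=\delta$. Finally, if $\phi=-\delta$ on $N$, then $h_X\le h_K$ on $N$, and so $X\subset K$.
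\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:plane}]
Both examples start from a mesh of even cardinality and two polygons $X_n\ni0$ and $Z_n$ on it, with prescribed values of $h_{X_n}-h_{Z_n}$. Given $N$-polygons $X_k,Z_k$, write $E_k=h_{X_k}-h_{Z_k}$. We choose $N'$, $\delta$ and $\phi$, and apply Lemma \ref{lem:planar} with $K=X_k$. We call the resulting polygons $X_{k-1}$ and $B_k$, and put $Z_{k-1}=B_k\oplus Z_k$. Then $E_{k-1}=E_k+\phi$.

\smallskip
1. Let $E_n$ take the values $1$ and $-1$ alternately. Suppose that $E_k$ alternates strictly in sign on $N$, and put $\delta=\frac12\max_N|E_k|$. Each arc has a zero of $E_k$ in its interior. Insert four points so near this zero that $|E_k|\le\delta(1-\cos\theta)$ at them. Going from the positive end of the arc to the negative end, give $\phi$ the values $-\delta,\delta,-\delta,\delta$ at these points. On $N$, put $\phi=-\frac12E_k\cos\theta$.

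Conditions (i) and (ii) hold. The function $E_{k-1}$ alternates strictly in sign on $N'$, and
\[
\max_{N'}|E_{k-1}|\le\delta(2-\cos\theta)=\bigl(1-\tfrac12\cos\theta\bigr)\max_N|E_k| .
\]
Each $X_k$ contains $0$ and is the smallest element of $X_{k-1}\ominus_eB_k$, so \eqref{eq:penalty} selects this chain. By \eqref{eq:lower}, $\rho\ge(1-\frac12\cos\theta)^{-n}\cos\theta-1$, which tends to $2^n-1$ as $\theta\to0$.

\smallskip
2. Let $E_n$ take the values $n-1$ and $n+1$ alternately. Suppose that the points of $N$ are alternately \emph{low} and \emph{high}, meaning that $E_k$ is within $2(n-k)\theta$ of $k-1$ and of $k+1$, respectively. In an arc with low end $a$ and high end $b$, insert two points $v,w$, in the order $a,v,w,b$. Place them so near $a$ that $E_k(v)$ and $E_k(w)$ are within $\theta$ of $E_k(a)$. Take $\delta=1$ and
\[
\phi(a)=-1,\qquad\phi(v)=1,\qquad\phi(w)=-\cos\theta,\qquad\phi(b)=-1.
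\]
Lemma \ref{lem:planar} gives $X_{k-1}\ominus_eB_k=\{X_k\}$. The values of $E_{k-1}$ at $a,v,w,b$ are within $2(n-k+1)\theta$ of $k-2,k,k-2,k$, so the induction continues. By \eqref{eq:lower}, $\rho\ge(n+1)\cos\theta/(1+2n\theta)-1$, which tends to $n$ as $\theta\to0$.
\end{proof}

\section{The Largest Minimizer}\label{sec:largest}

We now show that the many dimensions used in Theorem \ref{thm:main} are necessary.

\begin{theorem}[Polynomial Loss in Fixed Dimension]\label{thm:largest}
For $d\ge2$, every $1$-chain in $\Rd$ satisfies $\rho\le400^d(1+n/d)^{d/2}$.
\end{theorem}

\subsection{Inflation}
The error stops compounding once $X_k$ contains the set $L_k$ of \eqref{eq:notation}. We prove this for every $\lambda$, since it is needed again in Section \ref{sec:relax}.

\begin{lemma}\label{lem:inflate}
Consider a $\lambda$-chain with $\lambda\ge1$, and let $0\le a\le b\le n$.
\begin{enumerate}
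\item If $p+B_{a+1}\oplus\dots\oplus B_b\subset X_a$, then $p+(t_b-t_a)\BB\subset X_b$.
\item If $L_a\subset X_a$, then $t_n\le\bigl(1+\frac\lambda2(n-a)\bigr)t_a$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. If $K\oplus B_k\subset X_{k-1}$, then $K\oplus\lambda\delta_k\BB\subset X_k$ by the definition of $\ominus_\lambda$. Apply this for $k=a+1,\dots,b$.

2. Let $a\le k<n$. By part 1 and Lemma \ref{lem:basic}, $t_k-t_a\le h_{X_k}-h_{L_k}\le t_k$ on the unit sphere. So $X_k$ is within distance $t_a/2$ of $L_k\oplus(t_k-t_a/2)\BB$, which has $B_{k+1}$ as a summand. Hence $\delta_{k+1}\le t_a/2$.
\end{proof}

\subsection{Descent on the Dimension}
For the rest of this section $\lambda=1$. For a linear subspace $V$ put $\BB_V=\BB\cap V$. Call an index $k$ \emph{$j$-good} if, for every point $p$ and every subspace $V$ of dimension $j$,
\[
p+3t_k\BB_V\subset L_k\quad\Longrightarrow\quad p\in X_k .
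\]
The index $0$ is $d$-good, because $h_{L_0}\le h_{X_0}+t_0$ on the unit sphere. We bound the growth of $t_k$ that is needed to lower $j$ by one. The first lemma says that a section of $X_b$ that misses the center of such a disc must be small.

\begin{lemma}\label{lem:section}
Let $0\le j<d$, let $a$ be $(j+1)$-good, and let $t_b\ge8t_a$. Suppose that $\dim V=j$, $\ q+t_b\BB_V\subset L_b$ and $q\notin X_b$. Then every $z\in V^\perp$ with $q+z\in X_b$ has $\|z\|\le3t_b$.
\end{lemma}

\begin{proof}
Suppose $\|z\|>3t_b$. Some point of $L_b$ lies within $t_b$ of $q+z$. Write it as $q+v+w$ with $v\in V$ and $w\in V^\perp$, so that $\|v\|\le t_b$ and $\|w\|\ge2t_b$. Since $q-v\in L_b$, the midpoint $q+w/2$ is in $L_b$. With $\nu=w/\|w\|$, convexity gives
\[
\{q+y+s\nu:\ y\in V,\ s\ge0,\ \|y\|+s\le t_b\}\subset L_b .
\]
Put $p=q+3t_a\nu$ and $V'=V+\R\nu$. As $3(1+\sqrt2)t_a\le t_b$, the disc $p+3t_a\BB_{V'}$ lies in $L_b$. Its translates by the points of $B_{a+1}\oplus\dots\oplus B_b$ lie in $L_a$, so their centers lie in $X_a$. By Lemma \ref{lem:inflate}, $p+(t_b-t_a)\BB\subset X_b$. This ball contains $q$, a contradiction.
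\end{proof}

\begin{lemma}[Pursuit]\label{lem:pursuit}
Let $1\le j<d$, let $a$ be $(j+1)$-good, and let $t_b\ge8t_a$. If $l>b$ is not $j$-good, then $t_l\le5\sqrt{l-b}\;t_b$. If moreover $j=d-1$, then $t_l\le5t_b$.
\end{lemma}

\begin{proof}
There are a point $q_l\notin X_l$ and a subspace $V$ of dimension $j$ with $q_l+3t_l\BB_V\subset L_l$. Call $(q,z)$ a \emph{position at time $k$} if
\[
z\in V^\perp,\qquad q+z\in X_k,\qquad q+sz\notin X_k\ \text{ for }0\le s<1 .
\]
We trace a position back from time $l$ to time $b$, and show that $\|z\|$ grows along the way.

\textbf{Step 1. The starting position.} The flat $q_l+V^\perp$ meets $X_l$. Otherwise some unit vector $\nu\in V$ would have $h_{X_l}(\nu)<q_l\cdot\nu\le h_{L_l}(\nu)-3t_l$, contrary to Lemma \ref{lem:basic}. Join $q_l$ to a point of the intersection by a segment. The first point of $X_l$ on this segment gives a position $(q_l,z_l)$ at time $l$.

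\textbf{Step 2. One step back.} Fix $0<\eta\le t_l/n$, and put
\[
r_k=3t_l-\tfrac12\sum_{i=k+1}^l(\delta_i+\eta)\ \ge\ 2t_l .
\]
Let $b<k\le l$, and let $(q_k,z_k)$ be a position at time $k$ with $q_k+r_k\BB_V\subset L_k$. Choose $s\in(0,1)$ such that $(1-s)\|z_k\|\le\eta$ and $(1-s^2)\|z_k\|^2\le\eta$.

Since $q_k+sz_k\notin X_k$, there is $y\in B_k$ such that $q_k+y+sz_k$ has distance $D>\delta_k$ from $X_{k-1}$. If $x$ is the nearest point of $X_{k-1}$, then
\[
q_k+y+sz_k=x+D\nu,\qquad\|\nu\|=1,\qquad h_{X_{k-1}}(\nu)=x\cdot\nu .
\]
On the other hand, $q_k+y+z_k$ is within $\delta_k$ of $X_{k-1}$. It follows that $D\le\delta_k+\eta$ and that $(1-s)\,z_k\cdot\nu\le\delta_k-D<0$.

Write $\nu=v+w$ with $v\in V$ and $w\in V^\perp$. We have $(q_k+y)\cdot\nu>h_{X_{k-1}}(\nu)$ and $q_k+y+r_k\BB_V\subset L_{k-1}$. Therefore
\[
2t_l\|v\|\le h_{L_{k-1}}(\nu)-h_{X_{k-1}}(\nu)\le t_l ,
\]
so $\|v\|\le\frac12$ and $\|w\|^2\ge\frac34$. Define
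\[
q_{k-1}=q_k+y-Dv,\qquad z_{k-1}=sz_k-Dw .
\]
Then $q_{k-1}+z_{k-1}=x$ and $z_{k-1}\cdot\nu<0$, so this is a position at time $k-1$. Also $q_{k-1}+r_{k-1}\BB_V\subset L_{k-1}$, because $\|Dv\|\le\frac12(\delta_k+\eta)$. Finally, $z_k\cdot w=z_k\cdot\nu<0$ gives
\[
\|z_{k-1}\|^2\ge\|z_k\|^2+\tfrac34\delta_k^2-\eta .
\]
If $j=d-1$, then $z_k$ and $-w$ have the same direction, so $\|z_{k-1}\|\ge\|z_k\|+\frac{\sqrt3}{2}\delta_k-\eta$.

\textbf{Step 3. Conclusion.} Lemma \ref{lem:section} gives $\|z_b\|\le3t_b$. Summing over $k$ and letting $\eta\to0$, we get $\sum_{b<k\le l}\delta_k^2\le12t_b^2$. By the Cauchy--Schwarz inequality, $t_l-t_b\le\sqrt{12(l-b)}\,t_b$. If $j=d-1$, we get $t_l-t_b\le\sqrt{12}\,t_b$ directly. Both claims follow, since $1+\sqrt{12}<5$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:largest}]
We define indices $0=a_d\le b_{d-1}\le a_{d-1}\le\dots\le a_1\le b_0$ in this order. Let $b_j$ be the first index with $t_{b_j}\ge8t_{a_{j+1}}$, and let $a_j$ be the first $j$-good index after $b_j$. If one of these indices does not exist, set it and all later ones equal to $n$. Put $n_j=\max\{1,a_j-b_j\}$.

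Recall that $t_k\le2t_{k-1}$, and that Lemma \ref{lem:pursuit} applies to every index strictly between $b_j$ and $a_j$. Hence
\[
t_{b_j}\le16\,t_{a_{j+1}},\qquad t_{a_j}\le10\sqrt{n_j}\,t_{b_j},\qquad t_{a_{d-1}}\le10\,t_{b_{d-1}} .
\]
With $b=b_0$, multiplying these bounds gives
\begin{equation}\label{eq:tb}
t_b\le16\cdot160^{d-1}\sqrt{n_1\cdots n_{d-2}}\;\Delta .
\end{equation}

We claim that $t_n\le5dn\,t_b$. This is clear if $b=n$, and it follows from Lemma \ref{lem:inflate} if $L_b\subset X_b$. In the remaining case $a_1$ is $1$-good, $t_b\ge8t_{a_1}$, and there is a point $q\in L_b\setminus X_b$. Lemma \ref{lem:section} with $j=0$ gives $X_b\subset q+3t_b\BB$, so $L_b\subset q+4t_b\BB$. Let $\omega(K)$ be the sum of the half-widths of $K$ in the $d$ coordinate directions. It is additive under $\oplus$. If $c$ is the center of the bounding box of $B_k$, the candidate $X_{k-1}-c$ shows that $\delta_k\le d_H(\{c\},B_k)\le\omega(B_k)$. Hence $t_n-t_b\le\omega(L_b)\le4dt_b$, and the claim is proved.

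The $d$ numbers $n,n,n_1,\dots,n_{d-2}$ have sum at most $3n+d$, so their product is at most $3^d(1+n/d)^d$. By Lemma \ref{lem:basic}, the claim and \eqref{eq:tb},
\[
\rho\le\frac{t_n}{\Delta}\le\frac d2\,(160\sqrt3)^d\Bigl(1+\frac nd\Bigr)^{d/2}\le400^d\Bigl(1+\frac nd\Bigr)^{d/2}.\qedhere
\]
\end{proof}

\subsection{The Unavoidable Loss}
Let $\rho^*(d,n)$ be the supremum, over all $A,B_1,\dots,B_n\in\KC$ with $\Delta>0$, of the infimum of $\rho$ over all chains. No rule for selecting minimizers has a worst-case loss below $\rho^*(d,n)$, even if it knows all the sets in advance.

\begin{corollary}[Dimension Threshold]
For $d>n$ we have $\rho^*(d,n)=2^n-1$. In the plane, $\rho^*(2,n)=\Theta(n)$. For a sequence of dimensions $d=d(n)\ge2$, we have $\rho^*(d,n)=2^{o(n)}$ if and only if $d=o(n)$. The largest minimizer achieves each of these upper bounds.
\end{corollary}

\begin{proof}
Padding the example of Theorem \ref{thm:main} with sets $B_k=\{0\}$ gives $\rho^*(d,n)\ge2^{\min\{n,d-1\}}-1$. Combine this with Theorem \ref{thm:plane}(2) and the upper bounds in Theorems \ref{thm:main} and \ref{thm:largest}.
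\end{proof}

\section{Relaxed Set Difference}\label{sec:relax}

For every $\lambda\ge1$, the set $A\ominus_\lambda B$ always exists, and it equals the Hukuhara difference whenever the latter exists. A larger $\lambda$ permits a larger error in each step. The next theorem shows that it also slows down the accumulation of these errors. Constants $C_\lambda$ depend only on $\lambda$.

\begin{theorem}[Rate of Accumulation]\label{thm:relax}
Let $\beta=(\sqrt{2\lambda}-\sqrt{\lambda-1})^2$.
\begin{enumerate}
\item Let $1<\lambda<2$. Then $\beta>1$, and in every dimension every $\lambda$-chain has $\rho\le C_\lambda\beta^n$. In $\R^{n+1}$ there is a $\lambda$-chain with $\rho\ge\beta^n-1$.
\item In every dimension, every $\lambda$-chain has $\rho\le C_2\,n^{3/2}$ if $\lambda=2$, and $\rho\le C_\lambda n$ if $\lambda>2$.
\end{enumerate}
\end{theorem}

The number $\beta$ comes from the function
\[
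\psi(x)=\frac{(1-\lambda x)(1+x)}{1-x}=3\lambda-1-\lambda(1-x)-\frac{2(\lambda-1)}{1-x},\qquad0\le x<1 .
\]
For $1<\lambda<2$, its maximum is $\beta$, and it is attained only at $\xi=1-\sqrt{2(\lambda-1)/\lambda}>0$. Hence $\beta>\psi(0)=1$ and $\lambda\xi<1$.

\subsection{Upper Bounds}\label{sec:relaxupper}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:relax}]
Let $m_k$ be the least $m\ge0$ with $L_k\subset X_k\oplus m\BB$. Thus $m_0\le\Delta$. Let $a\ge1$ be the first index with $\lambda\delta_a\ge m_{a-1}$. Then $B_a\oplus L_a\subset X_{a-1}\oplus\lambda\delta_a\BB$, so $L_a\subset X_a$. If there is no such index, put $a=n$. In both cases Lemmas \ref{lem:basic} and \ref{lem:inflate} give
\begin{equation}\label{eq:after}
\rho\,\Delta\le t_n\le(1+\lambda)\bigl(1+\tfrac\lambda2(n-a)\bigr)t_{a-1}.
\end{equation}

Let $1\le k<a$. Put $x=\delta_k/m_{k-1}<1/\lambda$ and $\vartheta=(\lambda-1)x/(1-x)\in[0,1)$. Take $Y\in X_{k-1}\ominus_eB_k$, and let $Y'=(1-\vartheta)Y\oplus\vartheta L_k$. On the unit sphere,
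\[
h_{Y'}+h_{B_k}-h_{X_{k-1}}\le(1-\vartheta)\delta_k+\vartheta m_{k-1}=\lambda\delta_k ,
\]
so $Y'\subset X_k$. Moreover, $h_{L_k}-h_{Y'}=(1-\vartheta)(h_{L_k}-h_Y)\le(1-\vartheta)(m_{k-1}+\delta_k)$. Therefore
\begin{equation}\label{eq:rec}
m_k\le\psi(x)\,m_{k-1}.
\end{equation}

If $1<\lambda<2$, then $\lambda\delta_k<m_{k-1}\le\beta^{k-1}\Delta$ for $k<a$. So $t_{a-1}=O(\beta^a\Delta)$. Since $(1+n-a)\beta^a=O(\beta^n)$, inequality \eqref{eq:after} gives $\rho\le C_\lambda\beta^n$.

If $\lambda\ge2$, then $\psi(x)\le1-2x^2-(\lambda-2)x$. So $m_0\ge\dots\ge m_{a-1}$, and summing \eqref{eq:rec} gives
\[
\sum_{k<a}\Bigl(\frac{2\delta_k^2}{\Delta}+(\lambda-2)\delta_k\Bigr)\le\Delta .
\]
Hence $t_{a-1}\le(1+\sqrt{2n})\Delta$ for $\lambda=2$, and $t_{a-1}\le(1+\frac{\lambda}{\lambda-2})\Delta$ for $\lambda>2$. Now apply \eqref{eq:after}.
\end{proof}

\subsection{A Matching Example}
Fix $1<\lambda<2$, and put $\Lambda=(1+\xi)/(1-\xi)$ and $\tau_k=\xi\beta^{k-1}$. We have $\Lambda-1=\xi(\Lambda+1)$ and $\beta=\Lambda(1-\lambda\xi)$. Eliminating $\xi$ gives
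\begin{equation}\label{eq:identity}
\beta+(\lambda-1)\Lambda^2=(\lambda+1-\beta)\Lambda .
\end{equation}
We shall construct a $\lambda$-chain with $\delta_k=\tau_k$. Its support functions are built from functions $G_k$ on $\R^k\times\R\times\R$. Let $G_0(r,c)=-c$. For $z\in\R^{k-1}$, $y\in\R$ and $\tau\ge0$, let
\[
G_k^\tau(z,y,r,c)=G_{k-1}(z,\hat r,\Lambda c)+\tau\|(z,\hat r)\|,\qquad\hat r=\max\{\|(y,r)\|,\Lambda c\},
\]
and put $G_k=G_k^{\lambda\tau_k}$. A convex even function of $r$ is nondecreasing for $r\ge0$. By induction, therefore, every $G_k^\tau$ is sublinear and is even in $r$. Induction also gives
\begin{equation}\label{eq:apex}
G_k(0,r,r)=-\beta^kr\qquad(r\ge0).
\end{equation}

\begin{lemma}\label{lem:G}
If $z\in\R^k$, $\ 0\le c\le r\le s$ and $\Lambda c\le s$, then
\[
G_k(z,r,c)-G_k(z,s,\Lambda c)\le\tau_{k+1}\bigl(\|(z,r)\|+\|(z,s)\|\bigr).
\]
\end{lemma}

\begin{proof}
For $k=0$, the left side is $(\Lambda-1)c=\xi(c+\Lambda c)\le\tau_1(r+s)$.

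For $k\ge1$, write the first argument as $(z,y)$ with $z\in\R^{k-1}$. Put $\hat r=\max\{\|(y,r)\|,\Lambda c\}$ and $\hat s=\max\{\|(y,s)\|,\Lambda^2c\}$. The induction hypothesis applies with $\Lambda c,\hat r,\hat s$ in place of $c,r,s$. It bounds the left side by $\tau_kT$, where
\[
T=(\lambda+1)\|(z,\hat r)\|-(\lambda-1)\|(z,\hat s)\| .
\]
It remains to prove that $T\le\beta\bigl(\|(z,y,r)\|+\|(z,y,s)\|\bigr)$.

If $\hat r=\|(y,r)\|$, then $T\le2\|(z,y,r)\|$, which suffices because $\beta>1$ and $r\le s$. Otherwise $\hat r=\Lambda c$. Put $\mu=\lambda+1-\beta$. By \eqref{eq:identity} and $\beta>1$, we have $0<\mu\le\beta+\lambda-1$ and
\[
\beta\,(z,c)+(\lambda-1)(z,\Lambda^2c)=\bigl((\beta+\lambda-1)z,\ \mu\Lambda c\bigr).
\]
The triangle inequality gives $\mu\|(z,\Lambda c)\|\le\beta\|(z,c)\|+(\lambda-1)\|(z,\Lambda^2c)\|$. Since $\hat s\ge\Lambda^2c$, it follows that $T\le\beta\bigl(\|(z,c)\|+\|(z,\Lambda c)\|\bigr)$. This suffices because $c\le r$ and $\Lambda c\le s$.
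\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:relax}]
For $u\in\R^{n+1}$ define
\[
r_k=\|(u_{k+1},\dots,u_{n+1})\|,\qquad c_n=r_n,\qquad c_{k-1}=\min\{r_{k-1},\Lambda c_k\},
\]
\[
E_0(u)=-c_0,\qquad E_k^\tau(u)=G_k^\tau(u_1,\dots,u_k,r_k,c_k),\qquad E_k=E_k^{\lambda\tau_k}.
\]
Note that $0\le c_k\le r_k$. In particular, $\|E_0\|_\infty\le1$.

\textbf{Step 1. The sets.} By \eqref{eq:lattice}, we can write $c_k=p_k-q_k$, where $p_k$ and $q_k$ are sublinear functions of $u_{k+1},\dots,u_{n+1}$. Let $M$ be a common Lipschitz constant of $G_0$ and of the functions $G_k^\tau$ with $k\le n$ and $\tau\in\{\tau_k,\lambda\tau_k\}$. For each such function $G$, the expression $G(z,r,p-q)+M(p+q)$ is sublinear and is nondecreasing in $p$, in $q$ and in $r\ge0$. Hence $E_k^\tau+M(p_k+q_k)$ is sublinear in $u$ for these values of $\tau$, and so is $E_0+M(p_0+q_0)$. We can therefore define sets by
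\[
h_{B_k}=M(p_{k-1}+q_{k-1}),\qquad h_{Z_k}=M\sum_{i=k}^n(p_i+q_i),\qquad h_{X_k^\tau}=E_k^\tau+h_{Z_k},
\]
together with $h_{X_0}=E_0+h_{Z_0}$ and $X_k=X_k^{\lambda\tau_k}$. Then $Z_{k-1}=B_k\oplus Z_k$, and $h_{Z_k}$ does not depend on $u_k$.

Fix $k\ge1$ and $u$. Let $u^\pm$ be obtained from $u$ by replacing $u_k$ with $\pm\sqrt{\hat r^2-r_k^2}$, where $\hat r=\max\{r_{k-1},\Lambda c_k\}$. The point $u$ lies on the segment $[u^-,u^+]$. At $u^\pm$, the functions $r_{k-1}$ and $c_{k-1}$ take the values $\hat r$ and $\Lambda c_k$. Hence, for every $\tau\ge0$,
\begin{equation}\label{eq:pm}
E_k^\tau(u)=E_{k-1}(u^\pm)+\tau\|u^\pm\| .
\end{equation}

\textbf{Step 2. The error of $X_k^\tau$.} Let $\tau\in\{\tau_k,\lambda\tau_k\}$. We show that $d_H(X_{k-1},B_k\oplus X_k^\tau)\le\tau$, which means that
\[
|E_k^\tau(u)-E_{k-1}(u)|\le\tau\|u\|\qquad\text{for all }u .
\]
If $r_{k-1}\ge\Lambda c_k$, then $u$ is one of $u^\pm$, and \eqref{eq:pm} gives the claim.

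Otherwise $c_k\le r_{k-1}=c_{k-1}<\Lambda c_k$. Put $z=(u_1,\dots,u_{k-1})$ and $g(s)=G_{k-1}(z,s,s)$. Then
\begin{equation}\label{eq:diff}
E_k^\tau(u)-E_{k-1}(u)=g(\Lambda c_k)-g(r_{k-1})+\tau\|u^+\| .
\end{equation}
By sublinearity and \eqref{eq:apex}, $g(s')\le g(s)-\beta^{k-1}(s'-s)$ for $s'\ge s$. Also $\|u^+\|\le\|u\|+\Lambda c_k-r_{k-1}$ and $\tau<\beta^{k-1}$. So \eqref{eq:diff} is at most $\tau\|u\|$. In the other direction, $g$ is decreasing, so Lemma \ref{lem:G} gives
\[
g(r_{k-1})-g(\Lambda c_k)\le g(c_k)-g(\Lambda c_k)\le\tau_k\bigl(\|(z,c_k)\|+\|(z,\Lambda c_k)\|\bigr)\le\tau\bigl(\|u\|+\|u^+\|\bigr).
\]
So \eqref{eq:diff} is at least $-\tau\|u\|$.

\textbf{Step 3. Optimality and maximality.} Suppose that $d_H(X_{k-1},B_k\oplus X)\le\tau$ for some $X$ and some $\tau\ge0$. The function $F=h_X-h_{Z_k}$ is convex in $u_k$, and $|F(u)-E_{k-1}(u)|\le\tau\|u\|$. By \eqref{eq:pm},
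\begin{equation}\label{eq:max}
E_{k-1}(u)-\tau\|u\|\le F(u)\le\max\{F(u^-),F(u^+)\}\le E_k^\tau(u).
\end{equation}
At the last coordinate vector $e$, all the $r_i$ and $c_i$ equal $1$. There \eqref{eq:max} and \eqref{eq:apex} give $-\beta^{k-1}-\tau\le\Lambda(\tau-\beta^{k-1})$, that is, $\tau\ge\tau_k$. Together with Step 2, this proves that $\delta(X_{k-1},B_k)=\tau_k$. For $\tau=\lambda\tau_k$, inequality \eqref{eq:max} says that $X\subset X_k$. By Step 2 again, $X_k=X_{k-1}\ominus_\lambda B_k$.

Thus $X_0,\dots,X_n$ is a $\lambda$-chain. It has $d_H(X_0,Z_0)\le1$ and $d_H(X_n,Z_n)\ge|E_n(e)|=\beta^n$. By \eqref{eq:lower}, $\rho\ge\beta^n-1$.
\end{proof}

\begin{example}
For $\lambda=\frac87$ we get $\xi=\frac12$, $\Lambda=3$ and $\beta=\frac97$. Allowing each step to exceed the minimal error by one seventh lowers the worst loss over all dimensions from order $2^n$ to order $(9/7)^n$.
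\end{example}

\section{Conclusions and Limitations}\label{sec:conclusions}
The extended difference is optimal for a single subtraction, but $n$ successive subtractions can lose a factor arbitrarily close to $2^n-1$. When $d>n$, no selection among the minimizers prevents this. In fixed dimension the largest minimizer has polynomial loss, whereas the quadratic penalty has exponential loss already in the plane. The relaxed difference has a polynomial loss bound independent of the dimension exactly when $\lambda\ge2$.

Three questions remain open. First, we have shown that the exponent $d/2$ in Theorem \ref{thm:largest} is optimal only for $d=2$, and we have not tried to optimize the constant $400$. Second, the lower bound in Theorem \ref{thm:relax} concerns the operation $\ominus_\lambda$. It does not cover every rule whose error is within a factor $\lambda$ of the minimum. Third, we have not proved that the bounds for $\lambda\ge2$ are sharp.

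\end{document}
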